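\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\cG{\mathcal G}
\newcommand\cM{\mathcal M}
\newcommand\bC{\mathbf C}
\newcommand\dd{\,\mathrm d}

\title{Contracting with bonuses of fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the contracting model of Alonso Alvarez, Ekren and Huang, a principal adjusts both the dates and the sizes of $N$ bonuses to observed output. We ask whether the sizes need to be adjusted at all. We keep the assumptions of that model: the agent's utility is $\xi^{1/\gamma}$ with $\gamma>2$, and his marginal cost of effort is smooth and convex, with positive value and slope at zero. Let $\delta$ be his discount rate divided by the principal's. If $\delta\ge(2\gamma-1)/\gamma^2$, we find a deterministic nondecreasing sequence of $N$ amounts such that paying exactly these amounts, at dates that depend on output, is optimal up to an error exponentially small in the horizon. Conversely, under the same condition, in every asymptotically optimal family of contracts the discounted law of the $i$-th bonus concentrates on zero and the $i$-th amount. Fixed amounts are also asymptotically optimal when $\delta\gamma<1$. An example with two bonuses shows that they can fail to be so when $\delta\gamma$ is slightly above one.
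\end{abstract}

\section{Introduction}

A principal (she) who cannot observe the effort of her agent (he) has to make his reward depend on results. When the reward consists of a few lump sums, she has two ways of doing so: after good results she can pay more, or she can pay sooner. Performance pay uses the first instrument. A career ladder, with fixed steps that a good employee climbs faster, uses the second. It is natural to ask when the second instrument makes the first redundant.

Continuous-time contracting goes back to \cite{HM}, where a single payment of variable size is made at a fixed date. Sannikov \cite{San} took the agent's continuation utility as a state variable, an approach put in general form in \cite{CPT}. In his model wages flow continuously, and retirement occurs at a threshold found by a shooting argument. Possama\"i and Touzi \cite{PT} allow unequal discount rates, study when such a threshold exists, and show that the problem degenerates if the principal is very impatient. Classical regularity for a finite-horizon problem with one terminal payment and limited liability was recently proved in \cite{BDV}.

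Contracts with several lump sums of variable size on a fixed calendar are studied in \cite{ABEH}. Alonso Alvarez, Ekren and Huang \cite{AEH} then let the principal choose the dates as stopping times. They characterize her value by a system of variational inequalities and give a feedback formula for the size of each bonus. The shape of the payment region, the gain over a fixed calendar, and a tendency of later bonuses to be larger are examined numerically. The timing of rewards has also been studied as an instrument in other settings, such as deferred compensation \cite{HIO} and randomly arriving non-monetary rewards \cite{BF}.

This paper considers the restriction opposite to that of \cite{ABEH}: we fix the amounts and leave the dates free. Under such a contract the agent receives the same sums whatever he does. Let $\delta$ be the ratio of his discount rate to the principal's, let $\xi^{1/\gamma}$ be his utility, and put $\delta_*=(2\gamma-1)/\gamma^2$. Under the assumptions of \cite{AEH}, which include $\gamma>2$, we prove the following as the horizon tends to infinity.
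\begin{enumerate}[label=\roman*)]
\item If $\delta\ge\delta_*$, and in particular if the agent is at least as impatient as the principal, fixing the amounts costs exponentially little. The amounts form a nondecreasing ladder computed from one ordinary differential equation. All asymptotically optimal contracts use this ladder, apart from vanishing payments and events of vanishing discounted probability. For a single bonus, $\delta\gamma>1$ suffices.
\item If $\delta\gamma<1$, fixing the amounts again costs nothing in the limit.
\item There are parameters with $1/\gamma<\delta<\delta_*$ and two bonuses for which the cost stays bounded away from zero. The principal then does better by paying a smaller first bonus after a run of bad output.
\end{enumerate}

Stationarity alone does not give (i). A payment region with several components can be entered from above or from below, with different bonuses, and this is what drives (iii). The main step is therefore to prove that each limiting payment region is a half-line. For one bonus the obstacle is explicit, and we follow the shooting method of \cite{San}. For several bonuses, as in multiple stopping \cite{CT}, each obstacle is built from the previous value function, which here solves a fully nonlinear free boundary problem. Our main tool is a single-crossing property of these obstacles (Lemma \ref{lem:cross}) that survives the recursion.

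Section \ref{sec:model} recalls the model. Section \ref{sec:long} describes the long-horizon value, and Section \ref{sec:fixed} states the results on fixed amounts. The proofs are in the appendices.

\section{The principal-agent model}\label{sec:model}

We work in the setting of \cite{AEH}. Output is $X=X_0+\sigma W^0$, where $\sigma>0$ and $W^0$ is a Brownian motion, and $\mathbb F$ is its augmented filtration. An effort $\alpha$ is a predictable process with values in $A=[0,\bar a]$. It induces by Girsanov's theorem a measure $\PP^\alpha$ on $\mathcal F_T$ under which $\mathrm dX_t=\alpha_t\dd t+\sigma\dd W^\alpha_t$.

A contract $\bC$ consists of stopping times $\tau_1\le\dots\le\tau_N$ in $[0,T)$, nonnegative $\mathcal F_{\tau_i}$-measurable bonuses $\xi_i$, and a nonnegative $\mathcal F_T$-measurable payment $\xi_T$. All payments are bounded in $L^\gamma(\PP^\alpha)$ uniformly in $\alpha$. With $u(\xi)=\xi^{1/\gamma}$, discount rates $r,\rho>0$, and $c=1+k$ for a transaction cost $k>0$, the two criteria are
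\begin{align*}
J^{\rm A}(\bC,\alpha)&=\EE^\alpha\Big[\sum_{i=1}^Ne^{-r\tau_i}u(\xi_i)+e^{-rT}u(\xi_T)-\int_0^Tre^{-rt}h(\alpha_t)\dd t\Big],\\
J^{\rm P}(\bC,\alpha)&=\EE^\alpha\Big[\int_0^T\rho e^{-\rho t}\alpha_t\dd t-\sum_{i=1}^Nce^{-\rho\tau_i}\xi_i-e^{-\rho T}\xi_T\Big].
\end{align*}
Let $V^{\rm A}(\bC)=\sup_\alpha J^{\rm A}(\bC,\alpha)$, and let $\mathcal A^\star(\bC)$ be the set of maximizers. Given $R\ge0$, a pair $(\bC,\alpha)$ is \emph{feasible} if $\alpha\in\mathcal A^\star(\bC)$ and $V^{\rm A}(\bC)\ge u(R)$. The principal's value $V^{{\rm P},N}_T$ is the supremum of $J^{\rm P}$ over feasible pairs. The following is Assumption 1 of \cite{AEH}, with the normalization of $h$ used there.

\begin{assumption}\label{as:1}
We have $\gamma>2$. The cost $h$ is $\mathcal C^3$, $h'$ is convex, $h(0)=0$, $h'(0)>0$ and $h''(0)>0$.
\end{assumption}

We use two standard facts about the agent's problem; see \cite{San,CPT} and \cite[Section 4.1]{AEH}. First, $\mathcal A^\star(\bC)$ is nonempty when the payments are bounded. Second, let $\hat a(z)$ be the maximizer of $za-h(a)$ on $A$, and let $\alpha\in\mathcal A^\star(\bC)$. Then $\alpha=\hat a(Z)$ for a predictable process $Z$, and the agent's continuation utility starts from $Y_0=V^{\rm A}(\bC)$ and satisfies, between payments,
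\begin{equation}\label{eq:Y}
\mathrm dY_t=r\big(Y_t+h(\hat a(Z_t))\big)\dd t+rZ_t\big(\mathrm dX_t-\hat a(Z_t)\dd t\big).
\end{equation}
At the $i$-th bonus it falls from $Y_i^-$ to $Y_i^+=Y_i^--\eta_i$, where $\eta_i=u(\xi_i)$, and it ends at $Y_T=u(\xi_T)$. Since the agent can always stop working, $Y\ge0$, and once $Y=0$ there is no further effort or payment.

\section{The long-horizon problem}\label{sec:long}

\subsection{The principal's problem}

Let $V_T^n(y)$ be the supremum of $J^{\rm P}(\bC,\alpha)$ over contracts with $n$ bonuses and $V^{\rm A}(\bC)=y$, and over $\alpha\in\mathcal A^\star(\bC)$. In \cite{AEH} this is $V^{p,n}(0,y)$. The associated operators are
\begin{gather*}
\cG^zv=\rho v-r\big(y+h(\hat a(z))\big)v'-\tfrac12r^2\sigma^2z^2v''-\rho\hat a(z),\qquad \cG v=\inf_{z\in\RR}\cG^zv,\\
\cM v(y)=\max_{0\le\eta\le y}\{v(y-\eta)-c\eta^\gamma\}.
\end{gather*}
Set $v_0(0)=0$ and $v_0=-\infty$ on $(0,\infty)$, so that $\cM v_0(y)=-cy^\gamma$. We also write
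\[
\delta=\frac r\rho,\qquad \kappa=r\gamma-\rho,\qquad \delta_*=\frac{2\gamma-1}{\gamma^2}\in\Big(\frac1\gamma,\frac34\Big),\qquad I(p)=\Big(\frac p{c\gamma}\Big)^{1/(\gamma-1)}.
\]
Thus $I(p)$ is the utility delivered by a bonus whose marginal cost is $p$.

\subsection{Main result for the long-horizon problem}

\begin{assumption}\label{as:2}
Either $\delta\ge\delta_*$, or $N=1$ and $\delta\gamma>1$.
\end{assumption}

\begin{theorem}\label{thm:1}
Let Assumptions \ref{as:1} and \ref{as:2} hold. There are $\lambda>0$ and functions $v_1,\dots,v_N$ with the following properties.
\begin{enumerate}
\item For each $y\ge0$, $V_T^n(y)=v_n(y)+O(e^{-\lambda T})$ as $T\to\infty$.
\item The function $v_n$ is continuous and concave, vanishes at $0$, and has a unique maximizer $y_n^*>0$. On $(0,\infty)$ it is $\mathcal C^1$ and piecewise $\mathcal C^2$, and
\[
\min\{\cG v_n,\ v_n-\cM v_{n-1},\ -v_n''\}=0 .
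\]
\item The payment region $\{y>0:v_n(y)=\cM v_{n-1}(y)\}$ is a half-line $[b_n,\infty)$, with $b_n>y_n^*$.
\end{enumerate}
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}[label=\roman*)]
\item Below their thresholds, all the $v_n$ belong to a single one-parameter family built from equation \eqref{eq:E}. Each threshold is found by a one-dimensional search.
\item If $\delta>1$, the proof shows that $v_n$ is a multiple of $y^{1/\delta}$ near zero. This corresponds to suspending an agent with a poor record while his promised utility grows at rate $r$. For related phases without effort and a risk-neutral agent, see \cite{Zhu}.
\end{enumerate}
\end{remark}

\section{Fixed vs.\ variable amounts}\label{sec:fixed}

A \emph{fixed-amount contract} is one in which $\xi_1,\dots,\xi_N$ are deterministic and $\xi_T=0$. We denote by $V_T^{{\rm F},N}\le V_T^{{\rm P},N}$ the principal's value over this class.

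\subsection{The bonus ladder}

Under Assumptions \ref{as:1} and \ref{as:2}, let $p_n=-v_n'(b_n)>0$ and $x_0=\max\{u(R),y_N^*\}$. Define
\begin{equation}\label{eq:ladder}
\pi_0=-v_N'(x_0),\qquad \pi_i=\max\{\pi_{i-1},p_{N-i+1}\},\qquad \bar\eta_i=I(\pi_i),\qquad \bar\xi_i=\bar\eta_i^{\,\gamma}.
\end{equation}
Then $0<\bar\xi_1\le\dots\le\bar\xi_N$, and these amounts do not depend on $T$.

\begin{theorem}\label{thm:2}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $R\ge0$.
\begin{enumerate}
\item There are $C,\lambda>0$ and, for each $T\ge3$, a fixed-amount contract $\bC_T$ with amounts $\bar\xi_1,\dots,\bar\xi_N$, such that $V^{\rm A}(\bC_T)\ge u(R)$ and
\[
J^{\rm P}(\bC_T,\alpha)\ge V_T^{{\rm P},N}-Ce^{-\lambda T}\qquad\text{for every }\alpha\in\mathcal A^\star(\bC_T).
\]
\item Let $(\bC_T,\alpha_T)$ be any feasible pairs with $V_T^{{\rm P},N}-J^{\rm P}(\bC_T,\alpha_T)\to0$ as $T\to\infty$. Then, for every $i$ and every $\epsilon>0$,
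\[
\EE^{\alpha_T}\big[e^{-\rho\tau_i}\mathbf 1_{\{\xi_i>\epsilon,\ |\xi_i-\bar\xi_i|>\epsilon\}}\big]\longrightarrow0 .
\]
\item If $\delta\ge\delta_*$ and $R=0$, then $\bar\xi_i\le C/(N-i+1)$ with $C$ independent of $N$ and $i$, and the number of distinct amounts tends to infinity with $N$.
\end{enumerate}
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}[label=\roman*)]
\item Delivering discounted utility $x$ at a fixed date costs a multiple of $x^\gamma$. Delivering it by moving the date of a fixed bonus costs a multiple of $x^{1/\delta}$. So when $\delta\gamma>1$, risk in the date is the cheaper kind; compare the time lotteries of \cite{DDGO}. Theorem \ref{thm:3}.2 shows that this observation is not enough to decide the question.
\item The ordering of the amounts gives a rigorous long-horizon counterpart of the numerical finding in \cite{AEH} that later bonuses are larger. For the value $\gamma=3$ used there, $\delta_*=5/9$.
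\end{enumerate}
\end{remark}

\subsection{The case of a very impatient principal}

\begin{theorem}\label{thm:3}\hfill
\begin{enumerate}
\item Let Assumption \ref{as:1} hold and $\delta\gamma<1$. For all $N\ge1$ and $R\ge0$, both $V_T^{{\rm F},N}$ and $V_T^{{\rm P},N}$ tend to $\bar a$ as $T\to\infty$.
\item For every $\gamma>2$ and $k>0$ there are $r,\rho,\sigma,\bar a,h,R$, satisfying Assumption \ref{as:1} and $1/\gamma<\delta<\delta_*$, for which
\[
\liminf_{T\to\infty}\big(V_T^{{\rm P},2}-V_T^{{\rm F},2}\big)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The first statement is the degeneracy of \cite{PT}, reached here with fixed amounts. The second shows that Assumption \ref{as:2} cannot be replaced by $\delta\gamma>1$. We do not claim that $\delta_*$ is the smallest possible constant, and we do not treat $\delta\gamma=1$.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:1}}\label{app:A}

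We first construct the functions $v_n$, and then identify them with the limits of $V_T^n$. In this appendix Assumption \ref{as:1} holds and $\kappa>0$, so that $\nu:=\max\{1,1/\delta\}<\gamma$.

\subsection{The continuation equation}

For $\theta\ge0$, put
\begin{gather*}
q(a)=\tfrac12r^2\sigma^2h'(a)^2,\qquad H(p,\theta)=\max_{a\in A}\{\rho a-rh(a)p-q(a)\theta\},\\
\Theta(p,S)=\max_{a\in A}\frac{(\rho a-rh(a)p-S)^+}{q(a)} .
\end{gather*}
To a concave function $v$ we attach
\[
p=-v',\qquad\theta=-v'',\qquad S=\rho v+rpy,\qquad Q=S-H(p,\theta),
\]
with a subscript $v$ when needed. Then $\cG v=\min\{S,Q\}$, and $Q\ge0$ if and only if $\theta\ge\Theta(p,S)$. Where $v''$ jumps, inequalities refer to both one-sided values unless a side is indicated.

\begin{lemma}\label{lem:H}
The maximizer $a(p,\theta)$ in $H$ is unique and continuous, so $H$ is $\mathcal C^1$ with $H_p=-rh(a)$ and $H_\theta=-q(a)<0$. If $p\ge0$, $0<\theta_1<\theta_0$ and $a_j=a(p,\theta_j)$, then $a_1\ge a_0$ and $\theta_1^2q(a_1)\le\theta_0^2q(a_0)$.
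\end{lemma}

\begin{proof}
The derivative of the maximand is $h'(a)[\rho/h'(a)-rp-r^2\sigma^2\theta h''(a)]$. The bracket is strictly decreasing in $a$ and in $\theta$. This gives all claims but the last, which is clear if $a_1=a_0$. If $a_1>a_0$, the one-sided first-order conditions give
\[
r^2\sigma^2\theta_1h'(a_1)h''(a_1)\le\rho-rph'(a_1)\le\rho-rph'(a_0)\le r^2\sigma^2\theta_0h'(a_0)h''(a_0).
\]
We conclude because $h''(a_1)\ge h''(a_0)>0$.
\end{proof}

Consider the equation
\begin{equation}\label{eq:E}
-\varphi''=\Theta(-\varphi',\rho\varphi-ry\varphi'),\qquad\text{equivalently}\qquad\min\{\theta,Q\}=0 .
\end{equation}
Since $\Theta$ is Lipschitz, its solutions are global, concave and $\mathcal C^2$, and depend continuously on their Cauchy data. We have $S'=(r-\rho)p+ry\theta$. Where $\theta>0$, the identity $S=H(p,\theta)$ shows that $\theta$ is $\mathcal C^1$ and
\begin{equation}\label{eq:theta}
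q(a)\theta'=(\rho-r)p-r(y+h(a))\theta,\qquad a=a(p,\theta).
\end{equation}

\begin{lemma}\label{lem:ode}
Let $\varphi$ solve \eqref{eq:E} on $[y_0,\infty)$, where $y_0\ge0$.
\begin{enumerate}[label=(\roman*)]
\item A solution that meets $\varphi$ with a larger slope is strictly above $\varphi$ to the right of that point and strictly below it to the left. A concave, $\mathcal C^1$, piecewise $\mathcal C^2$ function with $Q\ge0$ that is tangent to $\varphi$ at a point is at most $\varphi$ to the right of it.
\item Suppose $\varphi$ is not constant and $\varphi'(y^*)=0$. Then $\varphi(y^*)<\bar a$, $\theta(y^*)>0$, and $py\le\nu(\bar a-\varphi)$ on $[y^*,\infty)$. If $\delta<1$, then also $\theta>0$ on $[y^*,\infty)$.
\item We have $\varphi\ge-C(1+y^\nu)$, with $C$ locally bounded in the Cauchy data at $y_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $d$ be $\varphi$ minus the other function. Then $d''=B_1d'+B_0d$ in the first case and $d''\ge B_1d'+B_0d$ in the second, with locally bounded coefficients and $B_0\ge0$. Both claims follow from comparison for this linear equation.

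(ii) and (iii). Constants that are at least $\bar a$ solve \eqref{eq:E}. By uniqueness $\varphi(y^*)<\bar a$, and hence $\theta(y^*)>0$. Let $E=py-\nu(\bar a-\varphi)$. Where $p\ge0$ and $E>0$ we have $S\ge\rho\bar a$, so $\theta=0$ and $E'=(1-\nu)p\le0$. Thus $E^+$ is nonincreasing on $\{p\ge0\}$. This gives the inequality in (ii). It also gives (iii), because $E\le C$ means that $(\bar a+C/\nu-\varphi)y^{-\nu}$ is nonincreasing.

Finally, $\theta>0$ exactly where $S-H(p,0)<0$. If $\delta<1$, at a first zero of this function beyond $y^*$ its derivative would be $(r-\rho)p<0$, which is impossible.
\end{proof}

We now define a family $(\varphi_m)_{m>0}$. If $\delta\le1$, let $\ell_m=0$ and let $\varphi_m$ solve \eqref{eq:E} with $\varphi_m(0)=0$ and $\varphi_m'(0)=m$. If $\delta>1$, let $\ell_m>0$ be the unique solution of
\begin{equation}\label{eq:ell}
\max_{a\in A}\frac{r\big(a\ell^{2-1/\delta}/m+h(a)\ell\big)}{q(a)}=1-\frac1\delta .
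\end{equation}
It is continuous and increasing in $m$. Set $\varphi_m=my^{1/\delta}$ on $[0,\ell_m]$, and continue by \eqref{eq:E} with matching slope. The left side of \eqref{eq:ell} is $y\Theta(p,0)/|p|$, evaluated along $my^{1/\delta}$ at $y=\ell$. Hence $\varphi_m$ is $\mathcal C^2$ on $(0,\infty)$, and $S=0\le Q$ on $(0,\ell_m]$.

In both cases $\varphi_m$ tends, as $m\to0$, to the solution $\varphi_0$ with zero Cauchy data at $0$. Indeed, for $\delta>1$ the ratio $\ell_m^{2-1/\delta}/m$ stays between positive constants, so $\ell_m\to0$ and $\varphi_m'(\ell_m)=O(\ell_m)$.

\subsection{Single crossing}

For real $l>0$ let $\cM_lv(y)=\max_{0\le\eta\le y/l}\{v(y-l\eta)-lc\eta^\gamma\}$. Then $\cM_l\cM=\cM_{l+1}$ and $\cM_lv_0=-cl^{1-\gamma}y^\gamma$.

Suppose $v$ is concave, $\mathcal C^1$ and piecewise $\mathcal C^2$ on $(0,\infty)$, with a unique maximizer $y^*>0$. Then $w=\cM_lv$ is concave and $\mathcal C^1$ on $(0,\infty)$, and equals $v$ on $[0,y^*]$. Each $y>y^*$ can be written uniquely as $y=x+lI(p)$ with $x>y^*$ and $p=p_v(x)$. The maximizer at $y$ is $I(p)$, and
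\begin{equation}\label{eq:M}
\begin{gathered}
p_w(y)=p,\qquad \theta_w(y)=\frac{\theta_v(x)}{1+lI'(p)\theta_v(x)},\\
S_w(y)=S_v(x)+l\kappa cI(p)^\gamma,\qquad \gamma w(y)+py=\gamma v(x)+px .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:cross}
Let $\delta\ge\delta_*$. Suppose $\varphi_m$ has a maximizer $y^*$, and let $w=\cM_l\varphi_m$. Then $Q_w$ is continuous on $(y^*,\infty)$ and has a strictly positive derivative at each of its zeros there.
\end{lemma}

\begin{proof}
Continuity follows from \eqref{eq:M}. Write $\theta_0=\theta_{\varphi_m}(x)$ and $\theta_1=\theta_w(y)$. If $\theta_0=0$, then $Q_w(y)\ge l\kappa cI(p)^\gamma>0$. Near a zero of $Q_w$ we therefore have $\theta_0>0$ and can take $p$ as the variable, with derivatives denoted by a dot. Let
\[
L=lI'(p),\qquad \omega=\theta_1/\theta_0\in(0,1),\qquad a_j=a(p,\theta_j),\qquad q_j=q(a_j).
\]
Then $1/\theta_1=1/\theta_0+L$ and $\dot L=-\frac{\gamma-2}{\gamma-1}L/p$. Moreover
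\begin{equation}\label{eq:Q}
Q_w=H(p,\theta_0)-H(p,\theta_1)+l\kappa cI(p)^\gamma,\qquad lcI(p)^\gamma=\frac{\gamma-1}\gamma p^2L .
\end{equation}
Using $\dot\theta_1=\omega^2\dot\theta_0-\dot L\theta_1^2$, we obtain
\[
\dot Q_w=r\big(h(a_1)-h(a_0)\big)-\Big(1-\omega^2\frac{q_1}{q_0}\Big)q_0\dot\theta_0+\frac{\gamma-2}{\gamma-1}\,\frac Lp\,q_1\theta_1^2+\kappa pL .
\]
By Lemma \ref{lem:H}, the first term is nonnegative and $0\le1-\omega^2q_1/q_0\le1-\omega^2$. By \eqref{eq:theta},
\[
q_0\dot\theta_0\le(\rho-r)^+\frac p{\theta_0}=(\rho-r)^+pL\,\frac\omega{1-\omega}.
\]
At a zero of $Q_w$, \eqref{eq:Q} gives
\[
\kappa\frac{\gamma-1}\gamma p^2L=H(p,\theta_1)-H(p,\theta_0)\le q_1(\theta_0-\theta_1)=\frac{q_1\theta_1^2L}\omega .
\]
Combining these estimates,
\[
\frac{\dot Q_w}{pL}\ \ge\ \kappa\Big(1+\frac{\gamma-2}\gamma\,\omega\Big)-(\rho-r)^+\omega(1+\omega).
\]
The right side is positive if $\delta\ge1$. If $\delta<1$, it is concave in $\omega$, equals $\kappa>0$ at $\omega=0$, and equals $2\rho\gamma(\delta-\delta_*)\ge0$ at $\omega=1$. It is therefore positive on $(0,1)$.
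\end{proof}

\subsection{Proofs of Theorems \ref{thm:1}.2 and \ref{thm:1}.3}

Put $m_0=y_0^*=0$. We construct $v_n$ by induction, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For some $m_n,b_n>0$, we have $v_n=\varphi_{m_n}>\cM v_{n-1}$ on $(0,b_n)$ and $v_n=\cM v_{n-1}$ on $[b_n,\infty)$. The two pieces meet with a common negative slope.
\item $\cG v_n\ge0$ on $(0,\infty)$, strictly on $(b_n,\infty)$.
\item If $\delta<1$, then $\gamma v_n+py\ge0$.
\item Let $l>0$ and $w=\cM_lv_n$. If $Q_w(y+)\ge0$ at some $y>y_n^*$, then $Q_w>0$ on $(y,\infty)$.
\end{enumerate}
Properties (a) and (b), with Lemma \ref{lem:ode}(ii), give the two statements. They also give $v_n=-cn^{1-\gamma}y^\gamma$ for large $y$. To start the induction, note that $w=\cM_lv_0$ satisfies $S_w>0$ and $\gamma w+py=0$. Since $S_w,p_w,\theta_w$ are increasing, $Q_w$ is strictly increasing, so (d) holds for $n=0$.

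\medskip\noindent\emph{Step 1: shooting.} Let $w=\cM v_{n-1}$ and
\[
m_n=\inf\{m>0:\varphi_m\ge w\text{ on }[0,\infty)\}.
\]
Write $\iota=\min\{1,1/\delta\}$. Then $w\le\min\{m_{n-1}y^\iota,\bar a\}$, by concavity if $\delta\le1$, and because $S_w\ge0$ if $\delta>1$. For all $m\ge1$ we have $\varphi_m\ge my^\iota/2$ on a fixed neighbourhood of $0$; for $\delta\le1$ this follows from Gronwall's lemma applied to $\varphi_m/m$. So for large $m$, $\varphi_m$ reaches $\bar a$ in that neighbourhood, and is then increasing everywhere by Lemma \ref{lem:ode}(ii). Hence $m_n<\infty$.

By continuity $\varphi_{m_n}\ge w$, and the behaviour at $0$ gives $m_n\ge m_{n-1}$. Equality is impossible. For $n=1$, we have $\varphi_0''(0)<0=w''(0)$. For $n\ge2$, we have $\varphi_{m_{n-1}}<w$ on $(y_{n-1}^*,b_{n-1})$.

Uniformly for $m$ near $m_n$, we have $\varphi_m>w$ for small $y>0$, because $m_n>m_{n-1}$, and for large $y$, by Lemma \ref{lem:ode}(iii). By minimality, $\varphi:=\varphi_{m_n}$ therefore touches $w$ at a smallest point $b_n>0$, and $b_n>\ell_{m_n}$. If $b_n\le y_{n-1}^*$, then $\varphi$ and $\varphi_{m_{n-1}}$ would have the same Cauchy data at $b_n$ and agree just to its left, contrary to the choice of $b_n$. So $w'(b_n)<0$. Defining $v_n$ by (a), with $v_n(0)=0$, is now legitimate.

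Since $\varphi\ge w$, we have
\begin{equation}\label{eq:jump}
\theta_w(b_n+)\ge\theta_\varphi(b_n),
\end{equation}
and so $Q_w(b_n+)\ge0$. By (d) for $n-1$, $Q_w>0$ on $(b_n,\infty)$. Also $S_w>0$ there, by \eqref{eq:M}. For (b), it remains to prove $S_\varphi\ge0$ on $(0,b_n)$.

\medskip\noindent\emph{Step 2: the sign of $S_\varphi$ when $\delta\ge1$.} Concavity gives $\varphi+py\ge0$. Hence $S=\rho(\varphi+py)+(r-\rho)py\ge0$ if $\delta=1$ or $p\ge0$. Suppose $\delta>1$. On the interval where $y>\ell_{m_n}$ and $p<0$, the function
\[
\frac{y\,\Theta(p,0)}{|p|}=y\max_{a\in A}\frac{\rho a/|p|+rh(a)}{q(a)}
\]
increases strictly from $1-1/\delta$. Thus $S'=ry\Theta(p,S)-(r-\rho)|p|>0$ wherever $S\le0$ on this interval. Since $S(\ell_{m_n})=0$, we get $S\ge0$.

\medskip\noindent\emph{Step 3: the sign of $S_\varphi$ and (c) when $\delta<1$.} On $[b_n,\infty)$, (c) follows from \eqref{eq:M}. Where $\varphi\ge0$, both claims follow from $\varphi+py\ge0$. Where $\varphi<0$, we have $S=r(\gamma\varphi+py)-\kappa\varphi$, so it suffices to prove (c).

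Suppose that $\varphi(y)<0$ and $\gamma\varphi(y)-y\varphi'(y)<0$ at some $y<b_n$. Since $\cM_lv_{n-1}(y)\ge-cl^{1-\gamma}y^\gamma$, there is $l>1$ such that $\tilde w=\cM_lv_{n-1}$ equals $\varphi$ at $y$. Then $y>y_{n-1}^*$ and $\gamma\tilde w(y)-y\tilde w'(y)\ge0$. So $d=\varphi-\tilde w$ satisfies
\[
d(y_{n-1}^*)\ge0,\qquad d(y)=0<d'(y),\qquad d(b_n)<0 .
\]
It has a negative local minimum at some $y'\in(y_{n-1}^*,y)$ and a positive local maximum at some $y''\in(y,b_n)$. Comparing values and derivatives at these points gives
\[
Q_{\tilde w}(y'+)>Q_\varphi(y')\ge0,\qquad Q_{\tilde w}(y''+)<Q_\varphi(y'')=0,
\]
where the last equality uses Lemma \ref{lem:ode}(ii). This contradicts (d) for $n-1$.

\medskip\noindent\emph{Step 4: property (d).} This is needed only when $N\ge2$, so we may assume $\delta\ge\delta_*$. Up to $b_n+lI(p_n)$ we have $\cM_lv_n=\cM_l\varphi$, and Lemma \ref{lem:cross} applies. Beyond that point $\cM_lv_n=\cM_{l+1}v_{n-1}$, and (d) for $n-1$ applies. At that point $Q$ can only jump upwards, by \eqref{eq:M} and \eqref{eq:jump}. This completes the induction. \qed

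\subsection{Proof of Theorem \ref{thm:1}.1}\label{sec:conv}

We state the upper bound in a form that also serves for Theorems \ref{thm:2} and \ref{thm:3}. Let $w_1,\dots,w_N$ be continuous, concave and bounded above on $[0,\infty)$, and $\mathcal C^1$ and piecewise $\mathcal C^2$ on $(0,\infty)$. Suppose that, for some $\kappa_0,C_0>0$,
\begin{equation}\label{eq:super}
w_n(0)\ge0,\quad |w_n|\le C_0(1+y^\gamma),\quad \cG w_n\ge\max\{0,-\kappa_0w_n-C_0\},\quad w_1\ge-cy^\gamma .
\end{equation}
The $v_n$ qualify, since $\cG v_n\ge-\kappa v_n-\rho\bar a$ for large $y$. Given $\bC$ and $\alpha\in\mathcal A^\star(\bC)$, put $\tau_0=0$ and
\begin{align*}
\Delta_i&=w_{N-i+1}(Y_i^-)-w_{N-i}(Y_i^+)+c\eta_i^\gamma\qquad(i<N),\\
\Delta_N&=w_1(Y_N^-)+c(Y_N^-)^\gamma+(Y_N^+)^\gamma,\\
\mathcal E&=\sum_{i=1}^N\EE^\alpha\Big[\int_{\tau_{i-1}}^{\tau_i}e^{-\rho t}\mathbf 1_{\{Y_t>0\}}\cG^{Z_t}w_{N-i+1}(Y_t)\dd t+e^{-\rho\tau_i}\Delta_i\Big].
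\end{align*}

\begin{lemma}\label{lem:upper}
There are $\varepsilon_0\in(0,1)$ and $\lambda,M>0$, independent of $T$, $\bC$ and $\alpha$, with the following property. If all $\Delta_i\ge0$, then, with $\varepsilon(t)=\varepsilon_0e^{-\lambda(T-t)}$,
\[
J^{\rm P}(\bC,\alpha)+\tfrac12(1-\varepsilon_0)\mathcal E\le(1-\varepsilon(0))w_N(Y_0)+M\varepsilon(0).
\]
\end{lemma}

\begin{proof}
Let $\phi_n=(1-\varepsilon)w_n+M\varepsilon$. Choose $\varepsilon_0>1/2$ close to $1$, and then $\lambda<\rho$ small, so that
\begin{equation}\label{eq:eps}
(1-\varepsilon)c(\gamma/\varepsilon)^{\gamma-1}\le\tfrac12e^{\kappa(T-t)},\qquad 2\lambda\le\kappa_0(1-\varepsilon_0).
\end{equation}
For the first inequality, check it at $t=T$ and compare logarithmic derivatives. By \eqref{eq:super}, for large $M$,
\[
(-\partial_t+\cG^z)\phi_n=\lambda\varepsilon(w_n-M)+(1-\varepsilon)\cG^zw_n+\rho\varepsilon(M-\hat a(z))\ge\tfrac12(1-\varepsilon_0)\cG^zw_n .
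\]
For $i<N$ we have
\[
\phi_{N-i+1}(\tau_i,Y_i^-)-\phi_{N-i}(\tau_i,Y_i^+)+c\eta_i^\gamma\ge(1-\varepsilon_0)\Delta_i .
\]

Now condition on the time $t=\tau_N$ of the last bonus, and discount to that time. Let $x=Y_N^+$, and let $\Lambda$ be the agent's expected remaining cost of effort. By Jensen's inequality, the terminal payment costs the principal at least $e^{\kappa(T-t)}(x+\Lambda)^\gamma$. Fix $s\in(0,\min\{1,1/\delta\})$. By H\"older's inequality and $h(a)\ge h'(0)a$, her expected remaining output is at most $C\Lambda^s$. After decreasing $\lambda$ and increasing $M$,
\[
\sup_{\Lambda\ge0}\{C\Lambda^s-e^{\kappa(T-t)}\Lambda^\gamma\}=C'e^{-\kappa s(T-t)/(\gamma-s)}\le M\varepsilon(t).
\]
Her payoff from the last bonus on is thus at most $-c\eta_N^\gamma-e^{\kappa(T-t)}x^\gamma+M\varepsilon(t)$. Convexity with weights $1-\varepsilon/\gamma$ and $\varepsilon/\gamma$, together with \eqref{eq:eps}, gives
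\[
(1-\varepsilon)c(\eta_N+x)^\gamma\le c\eta_N^\gamma+\tfrac12e^{\kappa(T-t)}x^\gamma .
\]
So this payoff is at most $\phi_1(\tau_N,Y_N^-)-(1-\varepsilon_0)\Delta_N$.

Apply It\^o's formula to $e^{-\rho t}\phi_{N-i+1}(t,Y_t)$ on each $[\tau_{i-1},\tau_i]$, and add the inequalities. The formula is valid after localization in $(0,\infty)$, where $w_n'$ is locally Lipschitz. The localization can be removed because $\phi_n$ is continuous at $y=0$ and $\sup_tY_t\in L^\gamma$, by Doob's inequality. After $Y$ reaches zero there is no effort or payment, and $e^{-\rho t}\phi_n(t,0)$ is nonincreasing.
\end{proof}

For $w_n=v_n$ the condition $\Delta_i\ge0$ always holds. Hence $V_T^n(y)\le v_n(y)+O(e^{-\lambda T})$. For the lower bound we use piecewise constant controls.

\begin{lemma}\label{lem:control}
Let $\psi=\varphi_m$ on $J=[0,b]$, or let $\psi$ solve \eqref{eq:E} on a compact interval $J\subset(0,\infty)$. For every $\epsilon>0$ and every starting point in $J$, there is a predictable $Z$ with finitely many values such that the solution of \eqref{eq:Y} satisfies $\cG^{Z_t}\psi(Y_t)\le\epsilon(1+Z_t^2)$ until it reaches an endpoint of $J$.
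\end{lemma}

\begin{proof}
Each point of $J$ has a relative neighbourhood on which $\cG^z\psi<\epsilon(1+z^2)$ for some constant $z$. Take $z=0$ on $[0,\ell_m)$ in the first case. Elsewhere, take $z=h'(a(p,\theta))$ if $\theta>0$, and $z$ large if $\theta=0$. Extract a finite cover, and update $Z$ each time $Y$ has moved by a fixed distance smaller than half its Lebesgue number. The coefficients of \eqref{eq:Y} are bounded, so the update times do not accumulate.
\end{proof}

It suffices to treat $n=N$ and a starting point $x_0>0$. Define the ladder by \eqref{eq:ladder} from this arbitrary $x_0$, and put
\[
\hat x_i=\max\{x_{i-1},b_{N-i+1}\},\qquad x_i=\hat x_i-\bar\eta_i .
\]
By \eqref{eq:M} and induction, $-v_{N-i+1}'(\hat x_i)=\pi_i$, the maximizer in $\cM v_{N-i}(\hat x_i)$ is $\bar\eta_i$, and $x_N=0$. Since $x_i\le\hat x_{i+1}$, we also have
\begin{equation}\label{eq:owed}
\hat x_i\le\bar\eta_i+\dots+\bar\eta_N .
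\end{equation}

Start $Y$ at $x_0$. At stage $i$, if $x_{i-1}\ge b_{N-i+1}$, pay $\bar\xi_i$ at once. Otherwise apply Lemma \ref{lem:control} to $v_{N-i+1}$ on $[0,b_{N-i+1}]$, and pay $\bar\xi_i$ when $Y$ reaches the upper endpoint. Call the payment time $\tau_i\in[0,\infty]$. Once $Y=0$, set $Z=0$ and make no more payments. Let $a^*=\hat a(Z)$ and
\[
\Pi_t=\int_0^t\rho e^{-\rho s}a_s^*\dd s-\sum_{\tau_i\le t}ce^{-\rho\tau_i}\bar\xi_i .
\]
As $Y$ is bounded, It\^o's formula for $e^{-\rho t}Y_t^2$ bounds $\EE^{a^*}\int_0^te^{-\rho s}Z_s^2\dd s$ independently of $\epsilon$ and $t$. It\^o's formula for the $v_n$ then gives
\begin{equation}\label{eq:lower}
\EE^{a^*}[\Pi_t]\ge v_N(x_0)-C\epsilon-Ce^{-\rho t}.
\end{equation}
For any effort $\alpha$, equation \eqref{eq:Y} and $h''\ge h''(0)$ give
\begin{multline}\label{eq:IC}
\EE^\alpha\Big[\sum_{\tau_i\le t}e^{-r\tau_i}\bar\eta_i+e^{-rt}Y_t-\int_0^tre^{-rs}h(\alpha_s)\dd s\Big]\\
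\le x_0-\frac{h''(0)}2\,\EE^\alpha\int_0^tre^{-rs}(\alpha_s-a_s^*)^2\dd s,
\end{multline}
with equality for $\alpha=a^*$.

Take $\epsilon=e^{-T}$. At time $T-1$, replace the unpaid bonuses by zero and set $Z=0$; at time $T$, pay $\xi_T=Y_T^\gamma$. By \eqref{eq:IC}, the agent's value is $x_0$ and $a^*$ is optimal. By \eqref{eq:lower}, $V_T^N(x_0)\ge v_N(x_0)-C(e^{-T}+e^{-\rho T})$. \qed

\section{Proof of Theorem \ref{thm:2}}

\subsection{Proof of Theorem \ref{thm:2}.1}

The point $x_0=\max\{u(R),y_N^*\}$ is the unique maximizer of $v_N$ on $[u(R),\infty)$. Lemma \ref{lem:upper} therefore gives $V_T^{{\rm P},N}\le v_N(x_0)+Ce^{-\lambda T}$.

Run the construction of Section \ref{sec:conv} from $x_0$ with $\epsilon=e^{-T}$. Let $\bC_T$ pay $\bar\xi_i$ at $\tau_i\wedge(T-1)$, and nothing at $T$. By \eqref{eq:owed}, the bonuses with $\tau_i>T-1$ carry a total utility of at least $Y_{T-1}$. The effort $a^*\mathbf 1_{[0,T-1]}$ thus gives the agent at least $x_0\ge u(R)$.

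Let $\alpha\in\mathcal A^\star(\bC_T)$. By \eqref{eq:IC},
\[
x_0\le J^{\rm A}(\bC_T,\alpha)\le x_0+e^{-r(T-1)}\sum_i\bar\eta_i-\frac{h''(0)}2\,\EE^\alpha\int_0^{T-1}re^{-rs}(\alpha_s-a_s^*)^2\dd s .
\]
Hence $\EE^\alpha\int_0^{T/2}(\alpha_s-a_s^*)^2\dd s\le Ce^{-rT/2}$. This expectation is $2\sigma^2$ times the relative entropy of $\PP^\alpha$ with respect to $\PP^{a^*}$ on $\mathcal F_{T/2}$. By Pinsker's inequality, their total variation distance there is at most $Ce^{-rT/4}$. Since $\Pi_{T/2}$ is bounded uniformly in $T$,
\[
J^{\rm P}(\bC_T,\alpha)\ge\EE^{a^*}[\Pi_{T/2}]-Ce^{-rT/4}-Ce^{-\rho T/2}.
\]
We conclude by \eqref{eq:lower}. In particular, $V_T^{{\rm P},N}\to v_N(x_0)$. \qed

\subsection{Proof of Theorem \ref{thm:2}.2}

Lemma \ref{lem:upper} with $w_n=v_n$ gives $Y_0\to x_0$ and $\mathcal E\to0$. Define measures by $\mu_i^\pm(f)=\EE^{\alpha_T}[e^{-\rho\tau_i}f(Y_i^\pm)]$, with $Y_0^+=Y_0$. We say that they \emph{concentrate} on a compact set if the mass outside each of its neighbourhoods tends to zero. Let
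\[
K(n,\pi)=\{0\}\cup\{y>0:-v_n'(y)=\pi\}.
\]
Fix $i$, put $n=N-i+1$, and suppose that $\mu_{i-1}^+$ concentrates on $K(n,\pi_{i-1})$. This is true for $i=1$. We show that $\mu_i^-$ concentrates on $K(n,\pi_i)$.

Since $\Delta_i\ge(v_n-\cM v_{n-1})(Y_i^-)$, compact subsets of $(0,b_n)$ have vanishing $\mu_i^-$-mass. Given $p_n\le\pi<\pi'$, choose a compact interval $J$ on which $v_n$ is $\mathcal C^2$, $v_n''<0$ and $\pi<-v_n'<\pi'$. Let $\chi$ be smooth and nondecreasing, equal to $0$ to the left of $J$ and to $1$ to its right. By (b) and the form of $v_n$ at infinity, $\cG^zv_n$ is bounded below by a positive constant on $[\min J,\infty)$, and by a positive multiple of $1+z^2$ on $J$. It\^o's formula for $e^{-\rho t}\chi(Y_t)$ therefore yields
\begin{equation}\label{eq:chi}
|\mu_i^-(\chi)-\mu_{i-1}^+(\chi)|\le C\mathcal E\to0 .
\end{equation}
Taking $\pi=\pi_i$ shows that $\{-v_n'\ge\pi'\}$ has vanishing $\mu_i^-$-mass for each $\pi'>\pi_i$. This proves the claim if $\pi_i=p_n$.

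Otherwise $\pi_i=\pi_{i-1}>p_n$, and we take $\pi'=\pi_i$. Let $g(y)=\min\{y/\epsilon,1\}^s$, with $0<s<\min\{1,1/\delta\}$. Because $h(\hat a(z))\le Cz^2$, the process $e^{-\rho t}g(Y_t)$ is a supermartingale for all small $\epsilon$. As $g=\chi$ on $K(n,\pi_{i-1})$, \eqref{eq:chi} gives
\[
\mu_i^-\big([\epsilon,\min J]\big)\le\mu_i^-(g-\chi)\le\mu_{i-1}^+(g-\chi)+o(1)\to0 .
\]
Letting $\pi\uparrow\pi_i$ and $\epsilon\downarrow0$ proves the claim.

Finally, $\Delta_i$ is a continuous nonnegative function of $(Y_i^-,\eta_i)$. When $Y_i^-\in K(n,\pi_i)$, it vanishes only if $\eta_i\in\{0,\bar\eta_i\}$ and, for $n\ge2$, $Y_i^+\in K(n-1,\pi_i)$. Since $\EE^{\alpha_T}[e^{-\rho\tau_i}\Delta_i]\to0$, compactness shows that the discounted law of $\eta_i$ concentrates on $\{0,\bar\eta_i\}$. For $n\ge2$ it also shows that $\mu_i^+$ concentrates on $K(n-1,\pi_i)$, which continues the induction. \qed

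\subsection{Proof of Theorem \ref{thm:2}.3}

From $v_n\ge-cn^{1-\gamma}y^\gamma$ we get
\[
v_n(b_n)+p_nb_n=\max_{y\ge0}\{v_n(y)+p_ny\}\ge n(\gamma-1)cI(p_n)^\gamma .
\]
By Lemma \ref{lem:ode}(ii), $\nu v_n(b_n)+p_nb_n\le\nu\bar a$. If $\nu>1$, (c) gives in addition $\gamma v_n(b_n)+p_nb_n\ge0$. In either case $v_n(b_n)+p_nb_n\le(\gamma-1)\nu\bar a/(\gamma-\nu)$, and so
\[
0<I(p_n)^\gamma\le\frac{\nu\bar a}{(\gamma-\nu)c\,n}.
\]
When $R=0$ we have $\bar\xi_i=\max_{N-i<n\le N}I(p_n)^\gamma$, which proves the bound. The $p_n$ do not depend on $N$, are positive, and tend to zero. Infinitely many of them therefore exceed all later ones, and each such index $n\le N$ contributes a different amount. \qed

\section{Proof of Theorem \ref{thm:3}}

\subsection{Proof of Theorem \ref{thm:3}.1}

Clearly $V_T^{{\rm P},N}\le\bar a$. Fix $t_0,K>0$. Let $\zeta=K+rh'(\bar a)(X_{t_0}-X_0)$, and let $\zeta_K$ be its projection on $[K/2,2K]$. For $\eta\ge2Ke^{rt_0}$, pay a single nonzero bonus $\eta^\gamma$ at the bounded stopping time $\tau=r^{-1}\log(\eta/\zeta_K)\ge t_0$. For large $T$ this is a fixed-amount contract, and $e^{-r\tau}\eta=\zeta_K$.

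Comparing an optimal response $\alpha$ with $\bar a\mathbf 1_{[0,t_0]}$ gives
\[
\frac{rh''(0)}2\,\EE^\alpha\int_0^{t_0}(\bar a-\alpha_t)^2\dd t\le2\sup_{\alpha'}\EE^{\alpha'}|\zeta-\zeta_K|.
\]
The right side tends to zero as $K\to\infty$, and the participation constraint holds for large $K$. The discounted cost of the bonus is $c\eta^{\gamma-1/\delta}\zeta_K^{1/\delta}$, which tends to zero uniformly as $\eta\to\infty$. Let $T$, $\eta$, $K$ and $t_0$ tend to infinity, in this order. \qed

\subsection{Proof of Theorem \ref{thm:3}.2}

Let $d=cI(c/3)^\gamma$, and take
\[
r=1,\quad\rho=\gamma-\epsilon,\quad\sigma^2=2c^2\epsilon,\quad\bar a=\frac{8\gamma^2c^2}d,\quad h(a)=\frac{a+\beta a^2/2}c .
\]
We choose $\beta\in(0,1/\bar a]$ small first, and then $\epsilon>0$ small. Then $\kappa=\epsilon$, $\nu=\rho>2$, $1/\gamma<\delta<\delta_*$, and $\epsilon\le q\le4\epsilon$ on $A$. We have $H(p,0)>0$ exactly when $p<\rho c$. For $p>0$, $a(p,\theta)=a^0(p+2c\beta\epsilon\theta)$, where $a^0(p)$ is the projection of $(\rho c/p-1)/\beta$ on $A$. Appendix \ref{app:A} provides $v_1$, and we put $w=\cM v_1$.

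\medskip\noindent\emph{Step 1: the function $v_1$ as $\epsilon\to0$.} At $b_1$ we have $p_1=c\gamma b_1^{\gamma-1}$ and $H(p_1,\theta(b_1-))=S=\epsilon cb_1^\gamma>0$. Thus $p_1<\rho c$ and $b_1<1$. The inequality $Q(b_1+)\ge0$ then gives $H(p_1,0)=O(\epsilon)$. Hence $p_1\to\gamma c$ and $b_1\to1$.

Let $t_j=1-1/(j\gamma)$. By concavity, $v_1(t_2)\le-cb_1^\gamma+p_1(b_1-t_2)\to-c/2$. Since $v_1(0)=0$, it follows that $c/3\le p\le\gamma c$ on $[t_2,b_1]$. On this interval \eqref{eq:theta} reads
\[
\theta'=\frac{y+h(a)}{q(a)}\Big(\frac{(\rho-1)p}{y+h(a)}-\theta\Big),\qquad\frac{y+h(a)}{q(a)}\ge\frac1{8\epsilon},
\]
and $\theta(t_2)\le\rho\bar a/\epsilon$ because $p,S\ge0$. By variation of constants, $\theta$ is bounded on $[t_3,b_1)$ uniformly in $\epsilon$. On that interval $p$ is therefore uniformly Lipschitz, and $a=a^0(p)+O(\epsilon)$. Applying variation of constants again, we get
\begin{equation}\label{eq:slow}
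\theta=\frac{(\gamma-1)p}{y+h(a^0(p))}+o(1)\qquad\text{uniformly on }[t_4,b_1).
\end{equation}

In particular, $\theta_0:=\theta(b_1-)\to c\gamma(\gamma-1)$. By \eqref{eq:M}, $\theta_1:=\theta_w(2b_1-)$ tends to half of this limit. Since $\gamma(\gamma-1)/2>1$, \eqref{eq:Q} gives
\[
Q_w(2b_1-)\le\epsilon\big(cb_1^\gamma-(\theta_0-\theta_1)\big)<0 .
\]
Choose $y_\circ<2b_1$ so close to $2b_1$ that $Q_w(y_\circ)<0$ and $p_w(y_\circ)>p_1-\epsilon$. Set $R=y_\circ^\gamma$.

\medskip\noindent\emph{Step 2: no $\varphi_m\ge w$ touches $w$ in $[y_\circ,\infty)$.} Suppose one does, with slope $-p'$. At the contact point $H(p',\theta_{\varphi_m})=S_w>0$, so $p_1-\epsilon<p'<\rho c$.

Write $f^*(p)=\max_{y\ge0}\{f(y)+py\}$. Both $\varphi_m$ and $w$ are strictly concave beyond their maximizers. For $f$ either of them and $p>0$, the function $f^*$ is therefore $\mathcal C^1$, and $S_f=\rho f^*-(\rho-1)p(f^*)'$ at the point where $f$ has slope $-p$. Let $\vartheta(p)$ be the value of $-v_1''$ at the point where $v_1$ has slope $-p$. At equal slopes,
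\[
S_{\varphi_m}\le H(p,0),\qquad S_w\ge H(p,0)-4\epsilon\vartheta(p)+\epsilon cI(p)^\gamma .
\]
The function $D=\varphi_m^*-w^*$ is nonnegative and vanishes at $p'$. With $\varrho=\rho/(\rho-1)$ and $\underline p=-v_1'(t_4)$, integration gives
\begin{equation}\label{eq:int}
0\le(\rho-1)\,\underline p^{-\varrho}D(\underline p)\le\epsilon\int_{\underline p}^{p'}p^{-\varrho-1}\big(4\vartheta(p)-cI(p)^\gamma\big)\dd p .
\end{equation}

For small $\epsilon$, we now obtain bounds with constants independent of $\beta$. By \eqref{eq:slow} and $h\le2\bar a/c$, the length $p'-\underline p$ is bounded below by a positive constant. The weight $p^{-\varrho-1}$ lies between positive constants. For $p\le\rho c/(1+\beta\bar a)$ we have $a^0(p)=\bar a$, so $\vartheta\le\gamma^2c^2/\bar a$ and $4\vartheta-cI^\gamma\le-d/2$. The rest of the range has length at most $\gamma c\beta\bar a$, and there $\vartheta\le2c\gamma^2$. For small $\beta$, and then small $\epsilon$, the integral in \eqref{eq:int} is therefore negative. This is a contradiction. From now on the parameters are fixed.

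\medskip\noindent\emph{Step 3: a contract with two possible first bonuses.} Among the solutions of \eqref{eq:E} on $[0,\infty)$ that lie above $w$, let $\psi$ minimize the value at $y_\circ$. It exists, since the constant $\bar a$ is such a solution and concavity bounds the Cauchy data at $y_\circ$ of a minimizing sequence. As $Q_w(y_\circ)<0$, we have $\psi>w$ on an interval $[y_-,y_+]$ with $y_-<y_\circ<y_+$.

For $\varsigma>0$, let $\psi_\pm$ be the solutions with
\[
\psi_\pm(y_\pm)=\psi(y_\pm),\qquad\psi_\pm'(y_\pm)=\psi'(y_\pm)\pm\varsigma .
\]
By Lemma \ref{lem:ode}(i),
\begin{equation}\label{eq:tilt}
\psi_\pm(y_\circ)<\psi(y_\circ),\qquad\psi_+\ge\psi\text{ on }[y_+,\infty),\qquad\psi_-\ge\psi\text{ on }[0,y_-].
\end{equation}
The contact set $K=\{\psi=w\}$ is compact, by Lemma \ref{lem:ode}(iii). It has points on both sides of $y_\circ$, for otherwise one of $\psi_\pm$ would contradict minimality when $\varsigma$ is small. It does not meet $[0,y_1^*]$, for otherwise $\psi$ would be some $\varphi_m$, contrary to Step 2. In particular, $\psi'(y_\circ)<0$.

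Apply Lemma \ref{lem:control} to $\psi$, starting at $y_\circ$, on an interval with endpoints in $K$. At whichever endpoint is reached, pay the bonus that attains $\cM v_1$, and continue with the one-bonus construction of Section \ref{sec:conv}. The proofs of \eqref{eq:lower} and \eqref{eq:IC} are unchanged, so
\begin{equation}\label{eq:flex}
\liminf_{T\to\infty}V_T^{{\rm P},2}\ge\psi(y_\circ).
\end{equation}

\medskip\noindent\emph{Step 4: a fixed first bonus does worse.} Let $\eta_\circ$ attain $\cM v_1(y_\circ)$. The unique maximizer in $\cM v_1(y)$ is smaller than $\eta_\circ$ for $y<y_\circ$, and larger for $y>y_\circ$. Hence $\psi(y)>v_1(y-\eta)-c\eta^\gamma$ if $y\le y_+$ and $\eta\ge\eta_\circ$, and also if $y\ge y_-$ and $\eta\le\eta_\circ$. By compactness, \eqref{eq:tilt} and Lemma \ref{lem:ode}(iii), for small $\varsigma$ we have $\psi_\pm(0)>0>\psi_\pm'(y_\circ)$ and
\begin{equation}\label{eq:dom}
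\psi_\pm(y)\ge v_1(y-\eta)-c\eta^\gamma\qquad\text{whenever }0\le\eta\le y\text{ and }\pm(\eta-\eta_\circ)\ge0 .
\end{equation}

We modify the tails of $\psi_\pm$ so that \eqref{eq:super} holds. Fix $\mu\in(\rho,\gamma)$, and write $U_f=\mu f-yf'$. By (c) and \eqref{eq:M}, $U_w>0$ on $(y_1^*,\infty)$, and so $U_\psi>0$ on $K$. For small $\varsigma$ we thus have $\psi_\pm>w$ wherever $U_{\psi_\pm}\le0$. Since $U_{\psi_\pm}(0)>0$, Lemma \ref{lem:ode}(iii) shows that $U_{\psi_\pm}$ has a first zero $\bar y_\pm$. Concavity gives $\psi_\pm(\bar y_\pm)<0$. Define
\[
f_\pm=\psi_\pm\ \text{ on }[0,\bar y_\pm],\qquad f_\pm(y)=\psi_\pm(\bar y_\pm)(y/\bar y_\pm)^\mu\ \text{ for }y>\bar y_\pm .
\]
This function is concave and $\mathcal C^1$. Since $U_{\psi_\pm}'(\bar y_\pm)\le0$, its $\theta$ can only jump upwards at $\bar y_\pm$. Beyond that point $S,p,\theta$ are increasing. Hence $Q_{f_\pm}\ge0$, and $f_\pm\le\psi_\pm$ by Lemma \ref{lem:ode}(i).

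Moreover $S_{f_\pm}=U_{f_\pm}-(\mu-\rho)f_\pm\ge-(\mu-\rho)f_\pm$, and concavity gives $S_{f_\pm}\ge0$ where $f_\pm\ge0$. So $(w_1,w_2)=(v_1,f_\pm)$ satisfies \eqref{eq:super}. Finally, $f_\pm\ge w$ beyond $\bar y_\pm$, because $wy^{-\mu}$ decreases there. Thus \eqref{eq:dom} holds for $f_\pm$.

Every contract with a deterministic first bonus therefore has $\Delta_1\ge0$ for one of the two signs. Lemma \ref{lem:upper} gives
\[
\limsup_{T\to\infty}V_T^{{\rm F},2}\le\max\{\psi_+(y_\circ),\psi_-(y_\circ)\}<\psi(y_\circ).
\]
Together with \eqref{eq:flex}, this proves the theorem. \qed

\end{document}
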